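# Approximability of a temporal rural postman problem: a sharp speed threshold for inspecting railway track between trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rural Postman Problem with Temporal Unavailability (RPP-TU) asks a fleet of agents to inspect $m$ track sections in the gaps of a train timetable. Its existing formulation separates agents from trains, but lets two agents share a signal block. We determine the approximability of the problem, up to $o(1)$ in the exponents, both with shared blocks and with one agent per block. Times are integers written in unary, and agents may wait at any vertex.

Consider a timetable of period $P$, with cost equal to fuel plus finishing time and ratios measured against $\mathrm{OPT}+P$. With shared blocks, a polynomial-time algorithm achieves ratio $O(\log^2 m)$. With exclusive blocks, the same ratio is achieved if the algorithm's agents run twice as fast as those of the optimum. For every fixed speed below two, ratio $m^{1-\varepsilon}$ is impossible unless $\mathsf P=\mathsf{NP}$, even on a ring with passing loops. At no speed is ratio $\log^{2-\varepsilon}m$ possible unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms, even for one agent on a tree. Speed two is also the threshold for lossless rounding of the time-indexed relaxation and, under Gap-ETH, for fixed-parameter algorithms in $m$.

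## I. Introduction

Arc routing on static directed networks has strong worst-case guarantees. The Chinese Postman Problem is a flow problem, and the Rural Postman Problem has a constant-factor approximation through the asymmetric Travelling Salesman Problem [3]. Railway inspection adds a timetable, since an inspection vehicle may use a track section only while no train needs it. Buriuly et al. [1], [2] model this as the RPP-TU. In [1] they study its spatial polyhedron, give a branch-and-cut algorithm, and solve a Mumbai instance whose timetable repeats every 74 minutes.

Two questions remain after that work. The first is how close to optimal an efficient algorithm can come. The second concerns the rule that motivates the model: a signal block holds one locomotive at a time. The constraints of [1] enforce this rule between an agent and a train, but not between two agents. Since the agents are identical, one might expect the missing rule to be an ordinary flow capacity. We show that it becomes one with a factor of two in speed, and that no smaller factor suffices.

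Several related problems have been studied. Exploring a temporal graph without periodicity is hard to approximate within $n^{1-\varepsilon}$ [4]. Döring et al. [5] solve conflict-free covering by flows when running times are one and the service times are prescribed. Bhaskar et al. [6] route identical trains with a uniform headway through a network without a timetable. Dressler and Skutella [7] treat fractional flows with a bound on the load of each arc. Stable sets underlie the hardness of timetabling distinct trains [8], and Menger's theorem is known to fail in temporal networks [9]. Comparing a faster algorithm with a slower optimum is the resource augmentation of [10].

Our approximation algorithms call the submodular orienteering algorithm of Belgi and Nutov [11], which answers a question of Chekuri and Pál [12]. The idea of using orienteering to find improving cycles is due to Chekuri et al. [13]; we add a fuel term to it. The exact algorithm is a determinant sieve in the spirit of [14]. The polylogarithmic lower bound starts from the Group Steiner construction of Halperin and Krauthgamer [15].

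The main contributions are the following.

- A slot network turns exclusive blocks into an integral flow polytope at speed two. It yields approximation and exact algorithms (Theorems 1 and 2).
- At every fixed speed below two, a timetable can force identical agents to behave as distinct commodities. Serving one arc at a time is then essentially the best efficient strategy (Theorem 3).
- A periodic timetable can simulate the hard Group Steiner instances, although each service arc lies at a single location. This shows that our logarithmic exponents are optimal, also for the original RPP-TU (Theorem 4).

Table I summarizes the ratios, which are defined in Section III.

**Table I.** Best achievable ratios for unary times. The lower bounds hold for every fixed $\varepsilon>0$, under the complexity assumptions of Theorems 3 and 4.

| Problem and running time | Exclusive blocks, fixed speed $1\le s<2$ | Exclusive blocks with $s\ge2$, or shared blocks with $s\ge1$ |
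|---|---|---|
| Most arcs within a horizon, polynomial | between $m^{1-\varepsilon}$ and $m$ | between $\log^{1-\varepsilon}m$ and $O(\log m)$ |
| Periodic cost, polynomial | between $m^{1-\varepsilon}$ and $m$ | between $\log^{2-\varepsilon}m$ and $O(\log^2 m)$ |
| Periodic cost, $f(m)\cdot$polynomial | between $m^{1-\varepsilon}$ and $m$ | cost at most OPT (randomized) |

Section II fixes the terminology and Section III states the problems. Section IV gives the algorithms and the polyhedral study, and Section V gives the lower bounds. Section VI concludes. The proofs of two lemmas are in the Appendix.

## II. Preliminaries and Terminologies

**Definition 1 (Network and timetable).** An instance has a directed multi-graph $G=(V,A)$, a depot $v_d$, $K$ identical agents, and a set $A_*\subseteq A$ of $m\ge1$ service arcs. Each arc $a$ is one signal block. It has an integer running time $W_a\ge1$ and a set $Z_a$ of open unavailability intervals with integer ends. The timetable has *period* $P$ if every $Z_a$ is invariant under a shift by the integer $P$. All times are written in unary.

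**Definition 2 (Plan).** In a *speed-$s$ plan*, every agent starts at $v_d$ at time $0$, follows a closed walk, and may wait at vertices. A traversal of $a$ departing at time $t$ occupies $a$ during $(t,t+W_a/s)$, and this interval must avoid $Z_a$. The *fuel* $\varphi$ is the sum of $W_a$ over all traversals, regardless of speed. The *makespan* $\gamma$ is the last return time. As in [1], the *cost* is $\varphi+\gamma$. A service arc is *served* if it is traversed at least once, and a plan is *complete* if it serves all of $A_*$.

**Definition 3 (Shared and exclusive blocks).** With *shared* blocks there is no further constraint. With *exclusive* blocks, the occupation intervals on each arc must be pairwise disjoint.

One agent per served arc suffices, so we assume $K\le m$. A speed-$s$ plan remains valid at any higher speed. Logarithms in ratios are taken to be at least $1$.

### Results used from the literature

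**(R1) Orienteering** [11, Theorem 3(i)]. The input is a digraph with nonnegative lengths, a vertex $z$, a budget $B$, an integer $m$, and an oracle for a monotone submodular function $f$ on vertex sets with $f(\emptyset)=0$. A deterministic polynomial-time algorithm finds a closed walk through $z$ of length at most $B$. Its value is at least $f(Y)/\alpha$ for every set $Y$ of at most $m$ vertices lying on one such walk. Here $\alpha=O(\log m)$ is known, and we take it to be a positive integer.

**(R2) Independent sets.** Fix $0<\eta<1$. Given a graph and an integer $m$, it is NP-hard to distinguish independence number at least $m$ from independence number at most $m^\eta$ [16]. Under the Gap Exponential Time Hypothesis (Gap-ETH), this cannot be done in time $f(m)\cdot\mathrm{poly}$ for any computable $f$ [17].

**(R3) Label Cover** [18], [19]. From a 3-CNF formula of size $n$ and $0<\eta<1/2$, one can construct in time $n^{O(\log(1/\eta))}$ a regular bipartite graph with a label set at each vertex. Each edge $e=xy$, with $x$ on the left, carries a map $\pi_e$ from the labels of $x$ to those of $y$. A labelling satisfies $e$ if $\pi_e$ maps the label of $x$ to the label of $y$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise every labelling satisfies at most an $\eta$ fraction of the edges.

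The usual form of (R3) is biregular. To make it regular, replace each vertex by as many copies as the opposite side has vertices, and join all copies of adjacent vertices. This preserves the optimal fraction.

## III. The Rural Postman Problem with Temporal Unavailability

### A. Objectives

We consider two problems in each block model. In both, the benchmark runs at speed $1$.

1. **Horizon problem.** The timetable is arbitrary and an integer $T\ge1$ is given. An algorithm has *ratio $\rho$ at speed $s$* if it returns a speed-$s$ plan of makespan at most $T$ that serves at least $1/\rho$ times as many arcs as any speed-1 plan of makespan at most $T$.
2. **Periodic problem.** The timetable has period $P$, and a complete speed-1 plan exists. Let OPT be the least cost of such a plan. An algorithm has *ratio $\rho$ at speed $s$* if it returns a complete speed-$s$ plan of cost at most $\rho(\mathrm{OPT}+P)$.

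We include the term $P$ because a very long period can imitate a nonperiodic timetable. When inspection lasts at least one period, as in the case study of [1], this term changes the ratio by a factor of at most two. Speed $s$ need not mean a faster vehicle. It can equally mean that the benchmark reserves each block for $s$ times the actual running time.

### B. Time-indexed formulation

Rounding all departure times of a speed-1 plan down preserves feasibility. Indeed, every constraint that the plan satisfies has the form $t'\ge t+c$, $t\ge c$ or $t\le c$ with $c$ an integer. We therefore give speed-1 plans integer times.

In a periodic instance, one agent can serve everything with at most $(m+1)|V|$ traversals, waiting less than $P$ before each. Hence

$$\mathrm{OPT}\le 2(m+1)|V|\,(P+\max_a W_a).\tag{1}$$

For a horizon $T$, the *time-expanded graph* has nodes $(v,t)$ for $t=0,\dots,T$ and waiting arcs from $(v,t)$ to $(v,t+1)$. It also has an arc from $(u,t)$ to $(v,t+W_a)$ for each admissible departure $t$ on an arc $a$ from $u$ to $v$. Let $x_{a,t}$ denote the flow on this arc. The *time-indexed relaxation* for exclusive blocks consists of the nonnegative flows of value $K$ from $(v_d,0)$ to $(v_d,T)$ that satisfy

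$$\sum_{t:\ t\le\tau<t+W_a}x_{a,t}\le1\qquad\text{for all }a\in A,\ \tau\in\mathbb Z.\tag{2}$$

Ratio $m$ at speed $1$ is easy for both problems. For each service arc, shortest paths in the time-expanded graph give a cheapest single-agent plan serving that arc, if there is one. For the horizon problem, return any one of these plans. For the periodic problem, run all $m$ of them in succession, each starting at a multiple of $P$.

## IV. Proposed algorithm for solving RPP-TU

### A. The slot network

Put $\ell_a=\lceil W_a/2\rceil$. A *slot* of $a$ is an interval $(j\ell_a,(j+1)\ell_a)\subseteq(0,T)$, with $j$ an integer, that avoids $Z_a$. The acyclic network $N$ has the nodes $(v,t)$ and two kinds of arcs, all of capacity one:

- for each slot of an arc $a$ from $u$ to $v$, an arc from $(u,j\ell_a)$ to $(v,(j+1)\ell_a)$ with fuel $W_a$;
- $K$ parallel waiting arcs from each $(v,t)$ to $(v,t+1)$, with fuel $0$.

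A *flow* will mean the arc set of an integral flow of value $K$ from $(v_d,0)$ to $(v_d,T)$.

**Lemma 1.** *Assume exclusive blocks. Every flow gives a speed-2 plan of makespan at most $T$. Every speed-1 plan of makespan at most $T$ gives a flow. Both conversions preserve the number of traversals of each arc.*

*Proof.* A flow decomposes into $K$ arc-disjoint paths. Slots of the same arc are disjoint, and each is long enough for a traversal at speed 2. This proves the first claim.

For an integer departure $t$, the first multiple of $\ell_a$ at or after $t$ is at most $t+\ell_a-1$. Since $2\ell_a-1\le W_a$, the interval $(t,t+W_a)$ contains the slot starting at that multiple. Replace each traversal by this slot, with waiting before and after it. Disjoint traversals receive different slots. ∎

For shared blocks, let $N$ instead be the time-expanded graph with $K$ unit-capacity copies of every arc, and call the copies of its traversal arcs slots. Flows then correspond to speed-1 plans in both directions. Sections IV-B and IV-C apply to either network.

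### B. Local search over flows

Fix $U\subseteq A_*$ and a nonnegative multiple $\lambda$ of $1/d$, where $d$ is a positive integer. For a flow $F$, let $\operatorname{cov}(F)$ be the number of arcs of $U$ with a slot in $F$, and put
$$\Phi(F)=\operatorname{cov}(F)-\lambda\varphi(F).$$
Start from the flow in which all agents stay at the depot, and repeat the following steps.

**S1.** For each arc of $U$ served by $F$, mark one of its slots in $F$. Form the residual graph. An arc $e\notin F$ keeps its direction and has length $\lambda\varphi(e)$. An arc $e\in F$ is reversed and has length $-\lambda\varphi(e)$, increased by $1$ if $e$ is marked.

For a residual walk $C$, let $\operatorname{gain}(C)$ count the arcs of $U$ that are not served by $F$ and have a slot on $C$. A simple cycle is *improving* if $\operatorname{gain}(C)>\operatorname{len}(C)$.

**S2.** If there is a negative cycle, it is improving; go to S4. Otherwise use vertex potentials to make all lengths nonnegative. Lengths of closed walks do not change.

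**S3.** Subdivide the forward slots, so that gain becomes a coverage function of vertices. The gain of any walk is attained by at most $m$ of its vertices. Run (R1) from every node, with every budget in $[0,m]$ that is a multiple of $1/d$. If no returned walk has gain greater than its length, stop. Otherwise decompose such a walk into simple cycles. Length is additive and gain is subadditive, so one of these cycles is improving.

**S4.** Augment $F$ along the improving cycle.

**Lemma 2.** *The search stops after at most $md$ augmentations. Its final flow $F$ satisfies, for every flow $O$,*

$$(\alpha+1)\operatorname{cov}(F)\ \ge\ \operatorname{cov}(O)+\alpha\lambda\bigl(\varphi(F)-\varphi(O)\bigr).\tag{3}$$

*Proof.* A served arc can be lost only if its marked slot is removed. Augmenting along $C$ therefore raises $\Phi$ by at least $\operatorname{gain}(C)-\operatorname{len}(C)\ge1/d$. Initially $\Phi=0$, and always $\Phi\le m$.

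At termination, every simple residual cycle satisfies $\operatorname{gain}(C)\le\alpha\operatorname{len}(C)$. This is immediate if $\operatorname{len}(C)>m$. Otherwise S3 made a call from a node of $C$ with budget $\operatorname{len}(C)$. The gain of the returned walk was at least $\operatorname{gain}(C)/\alpha$ and at most that budget.

The difference between $O$ and $F$ decomposes into arc-disjoint residual cycles. Their gains sum to at least $\operatorname{cov}(O)-\operatorname{cov}(F)$. Their lengths sum to at most $\operatorname{cov}(F)+\lambda(\varphi(O)-\varphi(F))$. Summing the cycle inequalities gives (3). ∎

### C. Guarantees

**Theorem 1.** *The following hold at speed 2 with exclusive blocks, and at speed 1 with shared blocks.*

*(a) The horizon problem has a deterministic polynomial-time algorithm of ratio $O(\log m)$.*

*(b) The periodic problem has a deterministic polynomial-time algorithm of ratio $O(\log^2m)$.*

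*(c) For the periodic problem, a randomized algorithm with running time $2^m\cdot\mathrm{poly}$ finds a complete plan of cost at most $\mathrm{OPT}$ with probability at least $2/3$.*

*Proof.* (a) Apply Lemmas 1 and 2 with $U=A_*$ and $\lambda=0$.

(b) By (1), we can try all values of the makespan $\gamma^*$ and the fuel $\varphi^*$ of an optimal plan. Consider the correct values and set $T=\gamma^*$. Then some flow $O$ serves all of $A_*$ with fuel $\varphi^*$.

Proceed in rounds. Let $U$ be the set of arcs not yet served and let $u=|U|$. Apply Lemma 2 with $\lambda=u/(2\alpha\varphi^*)$. Inequality (3) becomes
$$(\alpha+1)\operatorname{cov}(F)\ge\frac u2+\frac{u\,\varphi(F)}{2\varphi^*}.$$
Consequently
$$\operatorname{cov}(F)\ge\frac{u}{2\alpha+2},\qquad \varphi(F)\le(2\alpha+2)\,\varphi^*\,\frac{\operatorname{cov}(F)}u.$$

By the first inequality there are at most $1+(2\alpha+2)\ln m$ rounds. By the second, summed harmonically, the total fuel is at most $(2\alpha+2)(1+\ln m)\varphi^*$.

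Execute the rounds in succession, allotting time $P\lceil T/P\rceil\le\gamma^*+P$ to each. Periodicity keeps every round feasible, and different rounds do not overlap. The total cost is $O(\log^2m)(\mathrm{OPT}+P)$. We discard guesses that exceed the bound on rounds, and return the cheapest complete plan found.

(c) It suffices to find a minimum-fuel flow serving all of $A_*$ for each $T$ up to the bound (1). Add $K$ source arcs entering $(v_d,0)$ and $K$ sink arcs leaving $(v_d,T)$, all with fuel $0$. In the acyclic line digraph, give the transition from $e$ to $e'$ the weight $y_{ee'}z^{\varphi(e')}$, where $y_{ee'}$ and $z$ are indeterminates.

For $Y\subseteq A_*$, delete all slots of arcs in $Y$. Let $M_Y$ be the $K\times K$ matrix of sums of path weights from source arcs to sink arcs. By Lindström's lemma [20], $\det M_Y$ is the signed sum of the weights of all systems of $K$ arc-disjoint paths avoiding $Y$. Distinct systems have distinct monomials. By inclusion–exclusion,
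$$\sum_{Y\subseteq A_*}(-1)^{|Y|}\det M_Y$$
contains exactly the systems serving all of $A_*$. Its least exponent of $z$ is the minimum fuel.

This polynomial has degree at most $2KT$ in $z$ and at most $K(T+1)$ in $y$. It can be evaluated in time $2^m\cdot\mathrm{poly}$. Substitute random elements of a sufficiently large field for $y$, and interpolate in $z$. By the Schwartz–Zippel lemma, this gives the minimum fuel, or reports infeasibility, with any prescribed inverse-polynomial error. To recover the flow, test the arcs one at a time, deleting each arc whose removal preserves the minimum. ∎

If every $W_a$ equals $1$, then $\ell_a=W_a$, and Theorem 1 holds for exclusive blocks at speed $1$.

### D. Polyhedral study

Fix $T$ and assume exclusive blocks. Let $\mathcal S_s\subseteq\mathbb R^A$ be the convex hull of the traversal-count vectors of speed-$s$ plans with makespan at most $T$. Let $\mathcal R$ be the projection of the time-indexed relaxation onto the spatial variables $X_a=\sum_t x_{a,t}$.

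**Theorem 2.** $\mathcal S_1\subseteq\mathcal R\subseteq\mathcal S_2$.

*Proof.* A speed-1 plan with integer times satisfies (2), which gives the first inclusion.

For the second, move each $x_{a,t}$ to the slot chosen in Lemma 1, adding waiting flow on either side. All departures moved to a slot starting at $\tau$ occur in the same constraint (2), so the slot receives at most one unit. Waiting flow never exceeds $K$. We obtain a fractional flow in $N$ with the same $X$. The flow polytope is integral, so this is a convex combination of integral flows. Each of them is a speed-2 plan. ∎

## V. Results and Discussion

### A. Every speed below two

Fix $1\le s<2$ and an integer $q$ such that

$$2q/s\ge q+2.\tag{4}$$

Let $H$ be a graph on $\{1,\dots,n\}$ with $n\ge q$, let $m\ge1$, and put $\delta=3n$. We build a one-way corridor in which each vertex of $H$ is a *lane*, that is, a sequence of time windows.

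A *timed arc* has running time $1$, a time $\tau_i$ for each lane $i$, and a set of open lanes. Within a period, it is available only in the windows $[\tau_i,\tau_i+1]$ of its open lanes. A *profile* is an integer vector $\theta$ with $\theta_{i+1}\ge\theta_i+3$. The corridor has two kinds of pieces.

1. **Connector.** Let $\theta,\theta'$ be profiles with $b\le\theta'_i-\theta_i\le2b$ for all $i$. The connector between them is a path of $b$ timed arcs with all lanes open. Its arc $j\in\{0,\dots,b-1\}$ has times
$$\tau_i=\lfloor\theta_i+j(\theta'_i-\theta_i)/b\rfloor.$$
2. **Passing loop.** A loop belongs to a clique $i_1<\dots<i_q$ of $H$. It starts with a profile satisfying $\theta_{i_{r+1}}-\theta_{i_r}=\delta$ and ends with the profile $\theta+2\delta+2$. Two tracks join its ends.
   - The main track is a connector with $2\delta+2$ arcs, on which the clique lanes are closed.
   - The side track has a timed entry arc with times $\theta_i$, an always available *long block* of running time $2\delta$, and a timed exit arc with times $\theta_i+2\delta+1$. Only the clique lanes are open on its timed arcs.

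Each clique has a suitable profile in $[0,q\delta]^n$: start from $(3,6,\dots,3n)$ and widen the gaps immediately before $i_2,\dots,i_q$. If $o,o'\in[0,q\delta]^n$ are profiles and $x$ is an integer, a connector with $2q\delta$ arcs joins $x+o$ to $x+3q\delta+o'$. Loops can therefore be chained in any order.

A *section* contains one loop for each $q$-clique, with connectors before, between and after the loops. It begins and ends with a translate of $(3,6,\dots,3n)$. The corridor consists of $m^2n$ sections in series, leaving the depot with the profile $(3,6,\dots,3n)$. From its far end, $m$ parallel service arcs return to the depot. They have running time $1$ and are always available.

Let $\Lambda$ be the closing time of the last window. Set $K=m$ and $P=m(\Lambda+1)$, and repeat all windows with period $P$. For fixed $s$, the instance has polynomial size. Let $\beta$ be the largest size of a vertex set of $H$ containing no $q$-clique.

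**Lemma 3.** *Assume exclusive blocks.*

*(i) If $H$ has an independent set of size $m$, there is a complete speed-1 plan with fuel and makespan both at most $P$.*

*(ii) If $R$ is a positive integer with $R\beta<m$, then every speed-$s$ plan of makespan at most $RP$ makes at most $R\beta$ traversals of service arcs.*

Within a period, an agent can drop back to a later lane but cannot reach an earlier one. Lane changes are therefore limited, and some section sees none. In that section, the long blocks exclude every $q$-clique. The details are in the Appendix.

**Theorem 3.** *Fix $1\le s<2$ and $0<\varepsilon<1$, and assume exclusive blocks. Unless $\mathsf P=\mathsf{NP}$, neither the horizon problem nor the periodic problem has a polynomial-time algorithm of ratio $m^{1-\varepsilon}$ at speed $s$. Under Gap-ETH, neither has such an algorithm with running time $f(m)\cdot\mathrm{poly}$ for any computable $f$. Both statements hold on one-way rings with passing loops and parallel service arcs.*

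*Proof.* Apply (R2) with $\eta=\varepsilon/(2q)$. Bounded values of $m$ can be decided by enumeration, so assume that $m$ is large.

If $H$ has an independent set of size $m$, then $\mathrm{OPT}\le2P$. A periodic algorithm must return cost at most $3m^{1-\varepsilon}P$. A horizon algorithm with $T=P$ must serve at least $m^\varepsilon$ arcs.

If the independence number is at most $m^\eta$, the Erdős–Szekeres bound on Ramsey numbers gives
$$\beta\le(m^\eta+1)^{q-1}\le2^qm^{\varepsilon/2}.$$
By Lemma 3, every complete speed-$s$ plan has makespan at least $(m/\beta-1)P>3m^{1-\varepsilon}P$. Moreover, at most $\beta<m^\varepsilon$ arcs can be served by time $P$. Either algorithm would distinguish the two cases. ∎

The same construction shows, with no complexity assumption, that the speed in Theorem 2 cannot be lowered.

**Corollary 1.** *For $1\le s<2$ and every $m\ge q$, there is an instance with $T=P$ in which $\mathcal R$ contains a point with $X_a=1$ for all $a\in A_*$, while $\sum_{a\in A_*}X_a\le q-1$ throughout $\mathcal S_s$.*

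*Proof.* Let $H$ be the complete graph on $qm$ vertices. Send $1/q$ units along each lane, and divide the flow equally among the service arcs. Each long block carries one unit in total, so (2) holds. Now apply Lemma 3(ii) with $R=1$ and $\beta=q-1$. ∎

### B. The logarithmic exponents

Given integers $M$ and $D$ and a set of words $Q\subseteq\mathbb Z_D^h$, define
$$w(Q)=\sum_{i=1}^h\frac{n_i(Q)}{M^i},$$
where $n_i(Q)$ is the number of distinct prefixes of length $i$ in $Q$.

**Lemma 4.** *Given a 3-CNF formula of size $n$ and an integer $L\ge40$, a randomized algorithm with running time $n^{O(L\log L)}$ produces integers $M\le D\le n^{O(\log L)}$ and $g=2^{13L+1}D^L$ subsets of $\mathbb Z_D^L$, called groups, with the following properties.*

*(i) If the formula is satisfiable, there is a set $J\subseteq\mathbb Z_D$ of size $M$ such that $J^L$ meets every group.*

*(ii) Otherwise, with probability at least $1/2$, every set $Q$ meeting all groups has $w(Q)>L^3$.*

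This is a version of the construction in [15]. We need the product form in (i), so a full proof is given in the Appendix.

A group has many locations, whereas a service arc has only one. We bridge this difference by making many copies of the group system and letting the clock determine which word is offered at each copy.

**Theorem 4.** *Fix $s\ge1$, $K\ge1$ and $0<\varepsilon<1$, in either block model. Unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm at speed $s$ has ratio $\log^{2-\varepsilon}m$ for the periodic problem, or ratio $\log^{1-\varepsilon}m$ for the horizon problem. This holds on bidirected trees with unit running times.*

*Proof.* Start from the groups of Lemma 4.

*Network.* Take the bidirected tree of words of length at most $L$ over $\mathbb Z_D$, with the empty word as the depot. Call a word $c$ of length $L$ a *yard*. For each group $S$, attach a new leaf to $c$ by two opposite arcs. The outward arc is the service arc $(c,S)$. Thus $m=gD^L$.

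*Timetable.* A *tick* consists of three phases, of lengths $L$, $2g$ and $L$. A period consists of $(MD)^L$ ticks, indexed in lexicographic order by
$$\bigl((\mu_1,r_1),\dots,(\mu_L,r_L)\bigr)\in\bigl(\{1,\dots,M\}\times\mathbb Z_D\bigr)^L.$$
A *level-$i$ epoch* is a maximal run of ticks in one period that share their first $i$ pairs. Availability is as follows.

- Arcs directed towards the depot are always available.
- A downward arc into a word of length $i$ is available only in the first phase of the first tick of each level-$i$ epoch.
- The service arc $(c,S)$ is available only in the second phase of ticks with $r-c\in S$, where $r=(r_1,\dots,r_L)$.

*Satisfiable case.* Write $J=\{j_1,\dots,j_M\}$. In each tick, one agent works in the yard given by $c_i=r_i-j_{\mu_i}$. It descends in the first phase, serves every available service arc of the yard in the second, and climbs as far as necessary in the third.

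If pair $i$ is the first to change between two ticks, the agent needs only downward arcs into depths $i,\dots,L$. The new tick begins an epoch at each of these levels, so these arcs are available. During one period, $(c,r-c)$ runs through all of $\mathbb Z_D^L\times J^L$. Hence all service arcs are served, with fuel and makespan at most $P$.

*Unsatisfiable case.* Consider a complete plan, at any speed, with makespan at most $RP$ for an integer $R$. For each yard $c$, let $Q_c$ consist of the words $r-c$ over all ticks in which a service arc at $c$ is traversed. Each $Q_c$ meets every group.

After the opening phase of a level-$i$ epoch, no agent can enter a new subtree at depth $i$ until the epoch ends. All services by one agent in this epoch therefore have the same prefix $c_1\dots c_i$. Since $r_1\dots r_i$ is also fixed, they have the same length-$i$ prefix of $r-c$. Thus one agent in one epoch contributes at most one to $n_i(Q_c)$, and does so for at most $D^{L-i}$ yards. There are $R(MD)^i$ level-$i$ epochs, so
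$$\sum_c n_i(Q_c)\le KR(MD)^iD^{L-i}=KRM^iD^L.$$
Some yard therefore has $w(Q_c)\le KRL$. Whenever the event in Lemma 4(ii) holds, this forces $R>L^2/K$.

*Parameters.* Take $L=\lceil(\log n)^{4/\varepsilon}\rceil$. The instance has quasi-polynomial size, and for large $n$,
$$\log m=O(L\log L\log n)\le L^{1+\varepsilon/2}.$$
Hence $\log^{2-\varepsilon}m=o(L^2)$. On satisfiable formulas, the assumed periodic algorithm returns a complete plan of makespan $o(L^2)P$.

The assumed horizon algorithm yields such a plan too. Call it repeatedly with $T=P$ on the unserved arcs, using a new period for each call. It finishes after $O(\log^{2-\varepsilon}m)$ calls.

For an unsatisfiable formula, with probability at least $1/2$ no such plan exists. Running the algorithm for its allotted time and checking the output therefore decides satisfiability in randomized quasi-polynomial time. ∎

### C. Discussion

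Each of the two exponents of difficulty has its own source. Theorem 4 needs only one agent, so the polylogarithmic loss is caused by the timetable alone. The nearly linear loss in Theorem 3 is caused by conflicts between agents, since Theorem 1 removes it when blocks are shared.

The branching in [1] assigns service arcs to agents and orders them, so the number of branches is bounded by a function of $m$. Under Gap-ETH, Theorem 3 shows that no such search, with polynomial work per node, can handle exclusive blocks at a fixed speed below two. It cannot even achieve ratio $m^{1-\varepsilon}$. At speed two, Theorem 1(c) matches the benchmark with only a $2^m$ dependence on the number of service arcs.

## VI. Conclusion

Under the stated complexity assumptions, the best polynomial-time ratio for the periodic RPP-TU with unary times, measured against $\mathrm{OPT}+P$, is $\log^{2\pm o(1)}m$. Enforcing one agent per block raises it to $m^{1-o(1)}$. It stays there at every fixed speed below two, and returns to $\log^{2\pm o(1)}m$ at speed two.

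The algorithms rely on unlimited waiting space at vertices. With exclusive blocks they also rely on each block being a single directed arc with a single running time. Limited sidings, single track used in both directions, and times written in binary remain open.

## VII. Appendix: Proofs of Lemmas

### Proof of Lemma 3 (from Section V-A)

(i) Send one agent along each lane of the independent set, departing on every timed arc at that lane's time. Windows of different lanes are disjoint. A clique contains at most one chosen lane, so each long block carries at most one agent. The agents return on different service arcs by time $\Lambda+1$, and their total fuel is at most $m(\Lambda+1)=P$.

(ii) A *trip* is one circuit of the ring by one agent. It traverses exactly one service arc. Label each traversal of a timed arc by the pair (period, lane) of the window it uses.

**Step 1: labels never decrease lexicographically along a trip.** The period cannot decrease. Consider two successive timed arcs used in the same period, with times $\tau$ and $\tau'$. Suppose that the first is used in lane $i$, and let $i'<i$.

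If the arcs are adjacent, the construction gives $\tau'_{i'}\le\tau_{i'}+2$ and $\tau_{i'}+3\le\tau_i$. The latter holds because interpolating and rounding down preserve gaps of at least $3$. So the window of lane $i'$ on the second arc closes by time $\tau_i$, and the agent cannot use it.

Otherwise the two arcs are the entry and exit of a side track, where only clique lanes are open. For a clique lane $i'<i$, the exit window closes at
$$\theta_{i'}+2\delta+2\le\theta_i+\delta+2.$$
The agent leaves the long block after time $\theta_i+2\delta/s$. By (4), $2\delta/s\ge\delta+2\delta/q\ge\delta+6$. The agent again misses lane $i'$.

**Step 2: some section has no label changes.** Suppose that the plan has more than $R\beta$ trips, and select $R\beta+1\le m$ of them. There are only $Rn\le mn$ labels, so by Step 1 the selected trips change label fewer than $m^2n$ times in total. Hence there is a section in which each selected trip has a constant label. These labels are distinct: two traversals of a timed arc take time $2/s>1$, so they do not fit in one window.

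**Step 3: each period contributes at most $\beta$ labels.** Suppose that the selected lanes of one period contain a clique $i_1<\dots<i_q$. In the loop of this clique, all $q$ trips must take the side track. Their occupations of the long block are disjoint and lie between $\theta_{i_1}$ and $\theta_{i_q}+2\delta+2$. This interval has length $(q+1)\delta+2$. By (4), the occupations need time
$$q\cdot2\delta/s\ge(q+2)\delta>(q+1)\delta+2,$$
which is impossible. So each of the $R$ periods contributes at most $\beta$ labels, contradicting the choice of $R\beta+1$ trips. ∎

### Proof of Lemma 4 (from Section V-B)

Apply (R3) with $\eta=L^{-24}$. Let $M$ be the number of vertices of the bipartite graph. Identify its $D$ pairs (vertex, label) with the letters of $\mathbb Z_D$.

A random group of height $0$ consists of the empty word. For height $h\ge1$, choose a uniformly random edge $e=xy$ and a uniformly random subset $B$ of the labels of $y$. *Keep* the letters $(y,b)$ with $b\in B$ and the letters $(x,a)$ with $\pi_e(a)\notin B$. For each kept letter $j$, draw an independent group of height $h-1$ and prefix its words by $j$. The union of these sets is the group. The algorithm outputs $g$ independent groups of height $L$.

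(i) Let $J$ be the set of letters of a labelling that satisfies every edge. For every choice of $e$ and $B$, some letter of $J$ is kept. By induction, $J^L$ meets every group.

(ii) For $Q\subseteq\mathbb Z_D^h$, let $p(Q)$ be the probability that a random group of height $h$ misses $Q$. We prove by induction on $h=1,\dots,L$ that

$$w(Q)\le L^3\quad\Longrightarrow\quad p(Q)\ge\exp\Bigl(-\frac{9w(Q)+1}{h(h+1)}\Bigr).\tag{5}$$

Call a letter $j$ *listed* if it begins a word of $Q$, and let $Q_j$ be the set of suffixes that follow it. Write $w=w(Q)$, $w_j=w(Q_j)$ and $p_j=p(Q_j)$. Then $Mw=\sum_{j\text{ listed}}(1+w_j)$.

**Step 1: one letter.** We claim that

$$\frac{1+p_j}2\ge e^{-\kappa_j},\qquad\text{where }\kappa_j=\frac{9(1+w_j)}{2h(h+1)}.\tag{6}$$

If $h=1$ or $w_j>L^3$, then $\kappa_j>1$ and (6) is immediate. Otherwise put $\xi=2/(h+1)<1$. Apply the weighted AM–GM inequality to the numbers $1/(1+\xi)$ and $p_j/(1-\xi)$, with weights $(1+\xi)/2$ and $(1-\xi)/2$. Using $\ln(1\pm\xi)\le\pm\xi$ and then the induction hypothesis, we get
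$$\frac{1+p_j}2\ge e^{-\xi^2}p_j^{(1-\xi)/2}\ge\exp\Bigl(-\frac4{(h+1)^2}-\frac{9w_j+1}{2h(h+1)}\Bigr)\ge e^{-\kappa_j}.$$

**Step 2: few edges are bad.** Call an edge *bad* if it is satisfied by some pair of listed labels at its ends. At most $Mw/L^9$ vertices have more than $L^9$ listed labels. Each vertex lies on a $2/M$ fraction of the edges, so these vertices touch at most a $2L^{-6}$ fraction.

Choosing a uniformly random listed label at every vertex that has one satisfies each remaining bad edge with probability at least $L^{-18}$. By (R3), these edges form at most an $L^{-6}$ fraction. The total fraction of bad edges is therefore $\nu\le3L^{-6}$.

**Step 3: averaging.** Condition on an edge $e$ that is not bad. Partition the listed letters at its ends according to which label's membership in $B$ decides whether they are kept. Each class lies on one side of $e$. It is therefore kept as a whole with probability $1/2$, independently of the other classes.

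A class $C$ contributes the factor $(1+\prod_{j\in C}p_j)/2$ to the probability of missing $Q$. This factor is at least $\prod_{j\in C}(1+p_j)/2$, by repeated use of $(1-p)(1-p')\ge0$. By (6), the conditional probability of missing $Q$ is at least $\exp(-\kappa(e))$, where $\kappa(e)$ is the sum of $\kappa_j$ over the listed letters at the ends of $e$.

By regularity, the mean of $\kappa(e)$ over all edges is $\bar\kappa=9w/(h(h+1))\le4.5L^3$. Jensen's inequality on the edges that are not bad gives
$$p(Q)\ge(1-\nu)\exp\Bigl(-\frac{\bar\kappa}{1-\nu}\Bigr)\ge\exp\bigl(-\bar\kappa-2\nu(1+\bar\kappa)\bigr).$$
Since $L\ge40$, we have $2\nu(1+\bar\kappa)\le30L^{-3}\le1/(h(h+1))$. This proves (5).

**Step 4: union bound.** At height $L$, inequality (5) gives $p(Q)\ge e^{-9L}\ge2^{-13L}$ whenever $w(Q)\le L^3$. Such a set meets all $g$ groups with probability at most $\exp(-2D^L)$. There are at most $2^{D^L}$ sets $Q$, so with probability at least $1/2$ no set with $w(Q)\le L^3$ meets every group. ∎
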